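# A Short Proof of the Energy–Performance Trade-off in UAV Swarm-Based Multi-Task Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of unmanned aerial vehicles (UAVs) that trains several federated learning (FL) models must ration its batteries without knowing future channels. Yang et al. schedule such a swarm with virtual energy queues and a control parameter $V$. Their main theorem states that the utility lost to an offline scheduler is $O(1/V)$ and the energy overshoot is $O(\sqrt V)$. We give a short, self-contained proof that avoids the drift-plus-penalty inequality. The utility bound follows in one line from the fact that a queue never exceeds the total energy its UAV spends. This halves the constant and allows the offline scheduler unlimited energy. The energy bound then needs only the classical squaring of the queue recursion. The printed energy bound is false for the swarm as a whole. We prove it for each UAV, and for the swarm with an additional factor $\sqrt N$, whose order is shown to be necessary.

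## I. Introduction

UAV swarms can collect data and train models where ground infrastructure is missing, but energy spent in one training round is unavailable in later ones. Yang et al. [1] studied this problem for a swarm that serves several tasks at once. Their scheduler prices the energy of each UAV by a virtual queue and weighs the resulting cost against $V$ times the learning utility. Their main guarantee [1, Theorem 3] is an $O(\sqrt V,1/V)$ trade-off between energy and performance.

Earlier guarantees of this kind fall into two groups. The first concerns general networks and builds on the drift-plus-penalty method [2]. Neely [3] compared this method with lookahead policies on arbitrary sample paths. Liang and Modiano [4] analyzed it in adversarial networks through a multi-slot drift. The second group concerns energy-limited FL. Xu and Wang [5, Theorem 2] proved the trade-off for client selection and bandwidth allocation, and theirs is the closest earlier statement. Sun et al. [6] allowed errors in the energy estimates, and Chen et al. [7] obtained the trade-off for a data-weighted utility.

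The proofs known to us obtain the utility bound in the same way. They bound the drift of a quadratic Lyapunov function, add the penalty, insert an optimal offline schedule, and telescope. A cross term between the queues and the offline schedule remains, and it is estimated separately from the growth of the queues.

We observe that an estimate on the size of the queues is enough by itself. The contributions are the following.

- We prove the utility bound with no Lyapunov function, drift estimate, or offline schedule. The bound improves from $T^2B/V$ to $T^2B/(2V)$, where $T$ is the number of rounds and $B$ is an energy constant.
- We derive the energy bound from the same per-round inequality. Here we keep one classical step, the squaring of the queue recursion [2], which also appears in Blackwell's approachability argument [8]. We claim no novelty for that step.
- We show that the statement in [1] cannot be proved exactly as printed. Every correction we make is justified by a counterexample.

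## II. System Model

### A. Federated Learning System

We recall the part of the model of [1] that the theorem involves. There are $M$ tasks, each coordinated by a ground vehicle, and $N$ UAVs. UAV $n$ holds $D_n$ samples. The rounds are $t=0,\dots,T-1$, and sums over $t$ cover these $T$ rounds.

Let $\beta_{m,n}\in\{0,1\}$ indicate that UAV $n$ trains task $m$. Each UAV trains exactly one task per round, and task $m$ receives at least $\delta_m$ UAVs. Given task weights $\alpha_m^t\ge0$, the utility of round $t$ is

$$U^t=\sum_{m}\alpha_m^t\sum_{n}\beta_{m,n}D_n\ \ge 0. \tag{1}$$

As in the proof in [1], the weights and channel gains are treated as given, and all policies are scored on the same realization. No statistical assumption is made about them.

### B. Computation and Communication Model

Task $m$ requires $W_{m,n}>0$ CPU cycles on UAV $n$ and an upload of $Z_m>0$ bits. The UAV uses a frequency $0<f_n\le f_{n,\max}$, a power $0<p_n\le p_{n,\max}$, and a share $\gamma_n>0$ of the bandwidth $B_w$, where $\sum_n\gamma_n=1$. With channel gain $h_{m,n,t}$ and noise density $N_0$, its rate and energy are

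$$r_n=\gamma_nB_w\log_2\Big(1+\frac{p_nh_{m,n,t}}{\gamma_nB_wN_0}\Big),\qquad E_{n,t}(x)=\varsigma W_{m,n}f_n^2+\frac{p_nZ_m}{r_n}. \tag{2}$$

Here $x=(\boldsymbol\beta,\boldsymbol\gamma,\boldsymbol p,\boldsymbol f)$ is the decision and $\varsigma$ is a chip constant. Every UAV must meet the deadline $W_{m,n}/f_n+Z_m/r_n\le T_{\max}$.

Let $\mathcal X_t$ be the set of decisions satisfying these constraints, assumed nonempty. It is compact, because the deadline keeps $f_n$, $p_n$ and $\gamma_n$ away from zero. On $\mathcal X_t$ we have

$$0\le E_{n,t}(x)\le \Xi:=\max_{m,n}\big(p_{n,\max}T_{\max}+\varsigma W_{m,n}f_{n,\max}^2\big). \tag{3}$$

## III. Problem Formulation and Problem Analysis

### A. Problem Formulation

UAV $n$ has the energy budget $T\bar E_n\ge0$. The offline problem is

$$\mathcal P_1:\quad\max_{x_t\in\mathcal X_t}\ \sum_tU^t(x_t)\qquad\text{s.t.}\quad\sum_tE_{n,t}(x_t)\le T\bar E_n,\quad\forall n.$$

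The online algorithm fixes $V>0$ and starts from $Q_{n,0}=0$. In round $t$ it chooses a solution $\hat x_t$ of

$$\mathcal P_2:\quad\min_{x\in\mathcal X_t}\ \sum_nQ_{n,t}E_{n,t}(x)-VU^t(x).$$

Write $\hat U^t=U^t(\hat x_t)$ and $E_{n,t}=E_{n,t}(\hat x_t)$. The queues are then updated by

$$Q_{n,t+1}=\big[Q_{n,t}+E_{n,t}-\bar E_n\big]^+,\qquad [z]^+=\max\{z,0\}. \tag{4}$$

### B. Problem Analysis

Define

$$U^{t,*}=\max_{x\in\mathcal X_t}U^t(x),\qquad B=\frac N2\max\Big\{\max_n\bar E_n^2,\ \Xi^2\Big\},\qquad R=\sqrt{\frac{2B}{T}+\frac{2V\sum_tU^{t,*}}{T^2}},$$

and let $\mathcal E=\frac1T\sum_t\sum_nE_{n,t}-\sum_n\bar E_n$ be the average overshoot of the swarm. Theorem 3 of [1] asserts that (a) the utility gap to the offline optimum is at most $T^2B/V$, and (b) $\mathcal E\le R$. Four points in that statement need attention.

1. The constant $B$ is printed with $\Xi$ in place of $\Xi^2$, although its derivation bounds a squared energy. We restore the square.
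2. The statement describes $U^{t,*}$ as the offline optimal utility, while the proof of (b) defines it as the optimum without energy constraints. We use the latter. For (a), this covers both readings.
3. The proof of (b) obtains a factor $\sqrt N$ from the Cauchy–Schwarz inequality and omits it in the next display. We keep it.
4. The proof of (b) compares the algorithm with a decision that uses no energy. Since every UAV must train, $\mathcal X_t$ contains no such decision. We use the following weaker condition, a one-round version of the window conditions in [3], [4].

***Assumption 1.*** In every round there is a decision $y_t\in\mathcal X_t$ with $E_{n,t}(y_t)\le\bar E_n$ for all $n$.

## IV. Performance Analysis

### A. The Trade-off

**Theorem 1.** *The online algorithm has the following guarantees.*

*(a) Its utility satisfies*

$$\sum_tU^{t,*}-\sum_t\hat U^t\le\frac{NT^2\Xi^2}{4V}\le\frac{T^2B}{2V}. \tag{5}$$

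*In particular, the same bound holds for its gap to the optimum of $\mathcal P_1$.*

*(b) Under Assumption 1, its energy satisfies*

$$\frac1T\sum_tE_{n,t}\le\bar E_n+R\quad\forall n,\qquad\text{and}\qquad\mathcal E\le\sqrt N\,R. \tag{6}$$

*Proof:* Let $A_n=\sum_tE_{n,t}$ be the total energy spent by UAV $n$. By (4), each increment $Q_{n,t+1}-Q_{n,t}$ lies between $E_{n,t}-\bar E_n$ and $E_{n,t}$. Hence

$$0\le Q_{n,t}\le A_n,\qquad A_n-T\bar E_n\le Q_{n,T}. \tag{7}$$

Since $\hat x_t$ solves $\mathcal P_2$, every $x\in\mathcal X_t$ satisfies

$$V\big(U^t(x)-\hat U^t\big)\le\sum_nQ_{n,t}\big(E_{n,t}(x)-E_{n,t}\big). \tag{8}$$

(a) Let $x$ maximize $U^t$ in (8), and sum over $t$:

$$V\sum_t\big(U^{t,*}-\hat U^t\big)\overset{(i)}{\le}\sum_n\sum_tQ_{n,t}\big(\Xi-E_{n,t}\big)\overset{(ii)}{\le}\sum_nA_n\big(T\Xi-A_n\big)\overset{(iii)}{\le}\frac{NT^2\Xi^2}{4}. \tag{9}$$

Step (i) uses $E_{n,t}(x)\le\Xi$. Step (ii) uses $Q_{n,t}\le A_n$ and $\Xi-E_{n,t}\ge0$. Step (iii) is $a(c-a)\le c^2/4$. Since $N\Xi^2\le2B$, this proves (5).

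(b) Taking $x=y_t$ in (8) and using $U^t(y_t)\ge0$ gives $\sum_nQ_{n,t}(E_{n,t}-\bar E_n)\le VU^{t,*}$. Also, $|E_{n,t}-\bar E_n|\le\max\{\bar E_n,\Xi\}$. Squaring (4) therefore yields

$$\sum_nQ_{n,t+1}^2\le\sum_n\big(Q_{n,t}+E_{n,t}-\bar E_n\big)^2\le\sum_nQ_{n,t}^2+2VU^{t,*}+2B. \tag{10}$$

Summing over $t$ gives $\sum_nQ_{n,T}^2\le T^2R^2$. Thus $Q_{n,T}\le TR$ for each $n$, and $\sum_nQ_{n,T}\le\sqrt N\,TR$ by Cauchy–Schwarz. Now (6) follows from (7). ∎

**Remark 1:** In the usual proof of (a), the drift serves to absorb the algorithm's own cost $\sum_nQ_{n,t}E_{n,t}$. That cost enters (8) with a favorable sign, so it need not be absorbed. Keeping it produces the product $A_n(T\Xi-A_n)$ and the better constant. The argument uses nothing about the energy model beyond (3), so it also applies to the problem of [5] with a single frame.

At this level of generality the constant in (5) is optimal. Take $N=\Xi=1$, $\bar E_1=0$ and $T$ even, and offer two decisions whose (energy, utility) pairs are $(0,0)$ and $(1,T/(2V))$. If ties go to the first decision, the algorithm works for $T/2$ rounds and then stops. Its gap is exactly $T^2/(4V)$.

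**Remark 2:** Like the proof in [1], Theorem 1 takes $\mathcal P_2$ to be solved exactly. We do not assert that the two-stage association procedure of [1] achieves this. However, (8) is used for only two decisions per round, a utility maximizer and $y_t$. Any approximate solver therefore inherits the theorem if its output is compared with these two decisions and the best of the three for $\mathcal P_2$ is executed.

### B. Necessity of the Corrections

The next result plays no part in the proof above. It shows that none of the four points in Section III-B can be ignored.

**Theorem 2.** *In the model of Section II, the following hold.*

*(a) For every $T\ge1$ and $N\ge100$, there are an instance satisfying Assumption 1 and a value of $V$ for which $\mathcal E>\sqrt N R/10$. Hence the bound $\mathcal E\le R$ is false, and the order $\sqrt N$ in (6) is optimal.*

*(b) Even the bound $\mathcal E\le\sqrt NR$ can fail after any one of these changes:*

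- *$\Xi^2$ is replaced by $\Xi$ in $B$;*
- *$U^{t,*}$ is replaced by the utility of an optimal solution of $\mathcal P_1$;*
- *Assumption 1 is replaced by feasibility of $\mathcal P_1$.*

*Proof:* See the Appendix.

## V. Conclusion

The $O(\sqrt V,1/V)$ trade-off follows from comparing each online decision with two alternatives. Comparison with the decision of highest utility gives the performance bound, with half the constant of [1] and no drift analysis. Comparison with a decision that respects the per-round allowance gives the energy bound. The energy expression in [1] is valid for each UAV, and it must be multiplied by $\sqrt N$ for the swarm.

## VI. Appendix

### A. Proof of Theorem 2(a)

Take $M=2$, $\delta_1=\delta_2=1$, $D_n=1$ and $Z_1=Z_2=Z$. In every round, let the task weights be $(1-\varepsilon,\varepsilon)$ with $0<\varepsilon\le1/3$. Set

$$T_{\max}=\varsigma=f_{n,\max}=1,\qquad p_{n,\max}=0.1,\qquad\bar E_n=0.11.$$

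Let $W_{1,n}=0.9$ for $n\ge2$, and call these jobs heavy. All other jobs are light, with workload $0.1$. Then $\Xi=1$ and $B=N/2$, with or without the square on $\Xi$.

Give all links the same gain, large enough that an upload with $p_n=0.1$ and $\gamma_n=1/N$ takes time at most $0.1$. With these settings and $f_n=1$, every job meets the deadline and a light job costs at most $0.11$. Assigning UAV 1 to task 1 and all other UAVs to task 2 thus verifies Assumption 1. A heavy job needs $f_n\ge0.9$, so it costs at least $0.729$ under any settings.

Let $V=10T$, and let $k_t$ be the number of UAVs that the algorithm assigns to task 1. Then

$$U^{t,*}-\hat U^t=(1-2\varepsilon)(N-1-k_t)\ge\tfrac13(N-1-k_t).$$

By (5), the time average of $N-1-k_t$ is at most $3N/40<N/10$. At least $k_t-1$ jobs are heavy in round $t$, so

$$\mathcal E\ge0.729\,(0.9N-2)-0.11N\ge N/2\qquad\text{for }N\ge100. \tag{11}$$

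On the other hand, $U^{t,*}\le N$ gives $R^2\le N/T+20N\le21N$. Hence $\mathcal E/R\ge\sqrt{N/84}>\sqrt N/10$. ∎

### B. Proof of Theorem 2(b)

Each case modifies the instance above.

*1) The square on $\Xi$.* Take $T=1$ and $N=100$. The queues are empty when the only decision is made, so (11) holds for every $V$. Multiply all energies by $100$, by scaling $\varsigma$, the powers, $N_0$ and the budgets. Now $\mathcal E\ge50N$, $\Xi=100$ and $\bar E_n^2=121$. Without the square, $B=121N/2$, and $\sqrt NR\to11N$ as $V\to0$.

*2) The benchmark.* Take $T=6$, $V=60$, $N=500$ and $\varepsilon=1/N$. Each budget is $0.66<0.729$, so a feasible solution of $\mathcal P_1$ contains no heavy job. Its utility per round is $1-\varepsilon+(N-1)\varepsilon<2$. With this benchmark,

$$NR^2\le N^2/6+40N<N^2/4,$$

whereas (11) gives $\mathcal E\ge N/2$.

*3) Assumption 1.* We use a two-phase construction, in the manner of the lower bounds in [9] and [4]. Take $N=3$, fix $V$, and let $T$ be even. In the last $T/2$ rounds, lower the common gain $h$ so that $ZN_0\ln2/h\ge6$. Since $r_n\le p_nh/(N_0\ln2)$, every upload in those rounds costs at least $6$. Raise $p_{n,\max}$ until those rounds are feasible.

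Let $\boldsymbol e$ and $\boldsymbol e'$ be the energy vectors of decisions of least total energy in an early and a late round, respectively. Reset $\bar E_n=(e_n+e_n')/2$. Then $\mathcal P_1$ is feasible, $\bar E_n\ge3$, and $\sum_ne_n\le0.33$.

Let the algorithm break ties by least total energy. In an early round with empty queues, it chooses a utility maximizer of total energy at most $3$, so the queues remain empty. This decision includes a heavy job and costs at least $0.729$. In each late round, the algorithm spends at least $\sum_ne_n'$. Therefore

$$\mathcal E\ge(0.729-0.33)/2>0.19$$

for every even $T$, while $\sqrt NR\to0$ as $T\to\infty$. ∎

## References

[1] Y. Yang, T. Yang, X. Wu, Z. Guo, and B. Hu, "Efficient UAV swarm-based multi-task federated learning with dynamic task knowledge sharing," arXiv:2503.09144, 2025.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

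[3] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[4] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672, 2017.

[5] J. Xu and H. Wang, "Client selection and bandwidth allocation in wireless federated learning networks: A long-term perspective," arXiv:2004.04314, 2020.

[6] Y. Sun, S. Zhou, Z. Niu, and D. Gündüz, "Dynamic scheduling for over-the-air federated edge learning with energy constraints," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, pp. 227–242, 2022.

[7] Z. Chen, W. Yi, Y. Liu, and A. Nallanathan, "Knowledge-aided federated learning for energy-limited wireless networks," arXiv:2209.12277, 2022.

[8] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, pp. 1–8, 1956.

[9] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, pp. 569–590, 2009.
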